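# Primal-dual affine scaling with an unbounded degree of scaling

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual affine scaling algorithms of Jansen, Roos, Terlaky and Yoshise form a family indexed by a degree of scaling $r$, and their complexity bounds tend to infinity with $r$. We prove bounds that hold uniformly for $1\le r\le\infty$. Suppose that the Jacobians are $P_*(\kappa)$ matrices, that the smoothness condition of those authors holds, and that the starting point lies in a fixed wide neighborhood of the central path. With suitable step sizes, and for fixed $\kappa$ and smoothness constants, $\mathcal O(n^2L)$ iterations reduce the complementarity by a factor $e^L$. If the mapping is linear, $\mathcal O(n^{4/3}L)$ iterations suffice. The difference is real: for $r=\infty$ there is a strongly monotone, scaled Lipschitz mapping on which halving the complementarity takes $\Omega(n^2)$ iterations, whatever the step sizes. For constant step sizes, the linear bound is sharp up to a logarithmic factor.

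## 1 Introduction

Complementarity problems include the optimality conditions of linear and convex programming, as well as many equilibrium models; see Cottle et al. [4]. Interior point methods solve the linear problem in time polynomial in its size and in $\kappa$ when the matrix belongs to the class $P_*(\kappa)$ of Kojima et al. [10]. The dependence on $\kappa$ was recently improved by Ma et al. [11]. For nonlinear mappings one adds a smoothness assumption, such as the scaled Lipschitz condition of Zhu [16].

Primal-dual affine scaling methods work without a barrier parameter. Monteiro et al. [12] proved that the classical method reduces the complementarity by a factor $e^L$ in $\mathcal O(nL^2)$ iterations, and Jansen et al. [6] obtained $\mathcal O(nL)$ for a Dikin-type method. These are the members $r=0$ and $r=1$ of a family introduced in [7]. The member of degree $r$ asks each product $x_is_i$ for a relative decrease proportional to $(x_is_i)^r$. The family was extended to $P_*(\kappa)$ matrices by Illés et al. [5] and to nonlinear mappings by Jansen, Roos, Terlaky and Yoshise [8]. For fixed $r>0$ and fixed smoothness constants, [8] gives the same order $\mathcal O(nL)$ for nonlinear problems as for linear ones.

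That analysis deteriorates as $r$ grows. In a fixed neighborhood its bound is exponential in $r$ [8, Corollary 4.7], and no choice of neighborhood brings [8, Theorem 4.6] below order $rL$. The reason is that the step must be short enough for its linearization to preserve the ordering of the products. Related work has gone in other directions. Potra [13] studied first and higher order affine scaling in wide neighborhoods. Bruin et al. [3] found chaotic behavior for long steps with $r=1$. Todd and Ye [15] proved an $\Omega(n^{1/3})$ lower bound for a class of long-step methods. We know of no iteration bound for the family that is independent of $r$.

We ask what happens as $r\to\infty$. The limit is a greedy method that works only on the largest product. Does it remain polynomial, and are nonlinear problems still as easy as linear ones? The answers are yes and no. Under the assumptions of [8], from a start in a fixed wide neighborhood and with suitable step sizes, every degree $1\le r\le\infty$ needs $\mathcal O(n^2L)$ iterations. For linear problems it needs only $\mathcal O((1+\kappa)n^{4/3}L)$. For $r=\infty$ we give a mapping with a single nonlinear component on which no choice of step sizes halves the complementarity in $o(n^2)$ iterations. The exponent $4/3$ is also optimal, but we prove this only for constant step sizes. These results concern this family of directions; path-following methods have smaller bounds.

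A single step can do as much damage in the linear case as in the nonlinear case, so the exponent $4/3$ requires an estimate over many steps. Our tool is a maximal inequality: the rows of the inverse of the scaled Newton matrix stay bounded in norm even if each entry is maximized separately over a Euclidean ball of scalings. Exploiting slow changes of the scaling goes back to Karmarkar [9]. Products of entries of the same matrix along paths are used, for another purpose, in [11]. Our linear example combines the repeated folding of Ben-Tal and Nemirovski [2] with norm-preserving absolute value layers like those of Anil et al. [1]. Like the example of Sun and Ye [14] for coordinate descent, it exploits a cyclic order of the coordinates.

Section 2 fixes the assumptions and notation. Section 3 treats a single step and proves the maximal inequality. Section 4 describes the algorithms and derives the two upper bounds. Section 5 contains the lower bounds.

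## 2 Problem statement

Given a $C^1$ mapping $f:\mathbb R^n\to\mathbb R^n$, we seek $(x,s)\ge0$ with $s=f(x)$ and $x^Ts=0$. We call $f$ linear if $f(x)=Mx+q$. The set of interior-feasible points is
$$\mathcal F^0=\{(x,s)>0:\ s=f(x)\}.$$
Operations on vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For a point of $\mathcal F^0$ we put
$$w=xs,\qquad v=\sqrt w,\qquad u=\ln w,\qquad d=\sqrt{x/s},\qquad D=\operatorname{diag}(d).$$
With $\operatorname{osc}(u)=\max_iu_i-\min_iu_i$, the wide neighborhoods of [8] are
$$\mathcal N(\rho)=\{(x,s)\in\mathcal F^0:\ v_{\min}\ge\rho\, v_{\max}\}=\{(x,s)\in\mathcal F^0:\ \operatorname{osc}(u)\le2\ln(1/\rho)\}.$$
Points of $\mathcal N(1/\sqrt2)$ have $\operatorname{osc}(u)\le1$, and points with $\operatorname{osc}(u)\le1.1$ lie in $\mathcal N(1/2)$.

We assume the following two conditions throughout. They are Conditions 2.2 and 3.2 of [8]. In the second we take $\rho=1/2$ and absorb the step size into the displacement.

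**Condition 2.1** *For some $\kappa\ge0$ and all $x\ge0$, the matrix $M=\nabla f(x)$ is in $P_*(\kappa)$, that is,*
$$\xi^TM\xi+4\kappa\sum_i\max\{\xi_i(M\xi)_i,0\}\ge0\qquad\text{for all }\xi\in\mathbb R^n. \tag{1}$$

**Condition 2.2** *There are $\Theta>0$ and $\gamma\ge0$ with the following property. If $(x,s)\in\mathcal N(1/2)$, $\Delta s=\nabla f(x)\Delta x$ and $\theta:=\|\Delta x/x+\Delta s/s\|\le\Theta$, then the remainder $g=f(x+\Delta x)-f(x)-\Delta s$ satisfies*
$$\|dg\|\le\gamma\theta\,\|d\Delta s\|.$$

For linear $f$ we take $\gamma=0$ and $\Theta=\infty$. We abbreviate
$$\chi=\sqrt{1+4\kappa},\qquad G=8\chi(\chi+\gamma).$$

## 3 The search mapping and a maximal inequality

Let $(x,s)\in\mathcal F^0$, and let $\alpha\ge0$ be the vector of relative decreases requested of the products. The corresponding step is
$$\Delta s=\nabla f(x)\Delta x,\qquad \frac{\Delta x}{x}+\frac{\Delta s}{s}=-\alpha,\qquad x^+=x+\Delta x,\qquad s^+=f(x^+). \tag{2}$$
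It is well defined by the following standard fact (cf. [10] and [8, Lemma 3.1]).

**Lemma 3.1** *Let $M\in P_*(\kappa)$ and $d>0$. Then $H(d):=(I+DMD)^{-1}$ exists, and for every $p$,*
$$\|H(d)p\|^2+\|p-H(d)p\|^2\le\chi^2\|p\|^2.$$

Proof: Take any $p_x$, and put $p_s=DMDp_x$ and $p=p_x+p_s$. Since $4p_xp_s\le p^2$, inequality (1) with $\xi=Dp_x$ gives $p_x^Tp_s\ge-\kappa\|p\|^2$. Hence $\|p_x\|^2+\|p_s\|^2\le(1+2\kappa)\|p\|^2$, which proves both assertions. ∎

Put $a=\Delta x/x$ and $b=\Delta s/s$. Then $va=d^{-1}\Delta x$ and $vb=d\Delta s$, so with $M=\nabla f(x)$ we have
$$va=-H(d)(v\alpha),\qquad a+b=-\alpha. \tag{3}$$
If the new point is in $\mathcal F^0$, we define the *error* $\eta$ of the step by
$$u^+=u-\alpha+\eta. \tag{4}$$

**Lemma 3.2** *Let $(x,s)\in\mathcal N(1/2)$ and $\theta=\|\alpha\|\le\min\{\Theta,1/G\}$. Then $(x^+,s^+)\in\mathcal F^0$, and*

(i) $\|\eta\|_\infty\le G\theta^2$;

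(ii) *if $f$ is linear, then $-(a^2+b^2)\le\eta\le0$ and $\|\eta\|_1\le4\chi^2\theta^2$.*

Proof: By (3) and Lemma 3.1, $\|va\|^2+\|vb\|^2\le\chi^2\theta^2v_{\max}^2$. Therefore
$$\|a\|^2+\|b\|^2\le4\chi^2\theta^2\le1/16.$$
By Condition 2.2, the vector $c=g/s=dg/v$ satisfies $\|c\|\le2\gamma\chi\theta^2\le1/4$. Thus $x^+=x(1+a)$ and $s^+=s(1+b+c)$ are positive, and
$$\eta=\ln(1+a)-a+\ln(1+b+c)-b.$$
For $|t|\le1/2$ we have $-t^2\le\ln(1+t)-t\le0$. If $f$ is linear, then $c=0$ and (ii) follows. In general,
$$|\eta_i|\le a_i^2+(b_i+c_i)^2+|c_i|\le2(a_i^2+b_i^2)+\tfrac32|c_i|\le(8\chi^2+3\gamma\chi)\theta^2,$$
which gives (i). ∎

By Lemma 3.1, every row of $H(d)$ has norm at most $\chi$. The next lemma shows that a similar bound survives when each entry is allowed its own perturbation of $d$.

**Lemma 3.3** *Let $M\in P_*(\kappa)$ and $d>0$, and define*
$$\overline H_{ij}=\sup\Big\{|H(d')_{ij}|:\ d'>0,\ \ \|(d/d')^2-1\|\le\frac1{2\chi}\Big\}.$$
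*Then $\sum_j\overline H_{ij}^{\,2}\le9\chi^2$ for every $i$.*

Proof: Write $H=H(d)$, $\delta=(d/d')^2-1$ and $E=\operatorname{diag}(\delta)$. Since $\|HE\|\le1/2$,
$$H(d')=(I+E)^{1/2}(H^{-1}+E)^{-1}(I+E)^{1/2},\qquad (H^{-1}+E)^{-1}=\sum_{k\ge0}(-HE)^kH.$$
Let $Q$ be the matrix with entries $H_{ij}^2$. Its row sums are at most $\chi^2$, so those of the matrix power $Q^{k+1}$ are at most $\chi^{2k+2}$. The Cauchy–Schwarz inequality, applied to the sum over all $(l_1,\dots,l_k)$, gives
$$\big|((HE)^kH)_{ij}\big|=\Big|\sum_{l_1,\dots,l_k}H_{il_1}H_{l_1l_2}\cdots H_{l_kj}\,\delta_{l_1}\cdots\delta_{l_k}\Big|\le\|\delta\|^k\sqrt{(Q^{k+1})_{ij}}.$$
As $1+\delta_i\le3/2$, it follows that
$$\overline H_{ij}\le\frac32\sum_{k\ge0}(2\chi)^{-k}\sqrt{(Q^{k+1})_{ij}}.$$
By the triangle inequality, row $i$ of $\overline H$ has norm at most $\frac32\sum_k(2\chi)^{-k}\chi^{k+1}=3\chi$. ∎

To apply this lemma we must control the scaling in terms of the products.

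**Lemma 3.4** *Let $f$ be linear, and let $(x,s),(x',s')\in\mathcal N(1/2)$ satisfy $\|u-u'\|\le1/(6\chi^2)$. Then $\|(d/d')^2-1\|\le1/(2\chi)$.*

Proof: With $y=\ln(d/d')$ we have
$$(x'-x)(s'-s)=w+w'-2vv'\cosh y\le(v-v')^2-vv'y^2.$$
So (1), with $\xi=x'-x$, gives $\sum_iv_iv_i'y_i^2\le\chi^2\|v-v'\|^2$. Moreover,
$$(v-v')^2=4vv'\sinh^2\frac{u-u'}4\le0.3\,vv'(u-u')^2.$$
The components of $vv'$ differ by a factor of at most $4$. Hence $\|y\|^2\le1.2\chi^2\|u-u'\|^2$, and $\|y\|\le1/(5\chi)$. It remains to use $|e^{2t}-1|\le\frac52|t|$ for $|t|\le1/5$. ∎

## 4 Primal-dual affine scaling algorithms of unbounded degree

### 4.1 Description of the algorithm

The algorithm of degree $r$ in [8] takes the step (2) with
$$\alpha=\theta\,\frac{w^r}{\|w^r\|}, \tag{5}$$
where $\theta>0$ is the step size. For $r=\infty$ we use the limit of (5). Then $\alpha$ is constant on the indices where $w$ is maximal, and zero elsewhere.

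We consider two constant step size rules. The first fixes $\|\alpha\|=\theta$, as in [8]. The second fixes $\|\alpha\|_1=\sigma$. They agree when $r=\infty$ and the largest product is unique.

> **Input:** $(x^0,s^0)\in\mathcal F^0$, a degree $r\in[1,\infty]$, an accuracy $\varepsilon>0$.
>
> Set $(x,s):=(x^0,s^0)$.
>
> **While** $x^Ts>\varepsilon$: choose the step size, compute $\alpha$ from (5), and replace $(x,s)$ by the point $(x^+,s^+)$ of (2).

Figure 1: The algorithm of degree $r$.

We write $L=\ln((x^0)^Ts^0/\varepsilon)$, and assume $L\ge1$ in this section. The upper bounds use only the following consequence of $r\ge1$:
$$w_i>w_j\quad\Longrightarrow\quad\alpha_i/w_i\ge\alpha_j/w_j. \tag{6}$$

### 4.2 Convergence results

For large $r$ a step may reorder the products, and a product may be left alone for many iterations. We therefore group the iterations into *phases*. A phase ends as soon as the sum of its vectors $\alpha$ has $1$-norm at least $3n$.

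**Lemma 4.1** *Consider steps $t=0,\dots,T-1$ satisfying (4), (6) and $0\le\alpha^t\le1/2$, and put $A=\sum_t\alpha^t$. Suppose that $\operatorname{osc}(u^0)\le1$ and*
$$\sum_{t<T}|\eta_i^t|\le\frac1{20}\qquad\text{for every }i. \tag{7}$$
*Then*

(i) $\operatorname{osc}(u^t)\le1.1$ *for all $t\le T$;*

(ii) *if $\|A\|_1\ge3n$, then $\operatorname{osc}(u^T)\le1$ and $u^T\le u^0-3/4$.*

Proof: Fix $i,j$ and put $z_t=u_i^t-u_j^t$. If $z_t>0$, then $\alpha_i^t\ge\alpha_j^t$. So in all cases $z_t-\alpha_i^t+\alpha_j^t\le\max\{z_t,1/2\}$. By (7),
$$z_{t'}\le\max\{z_t,1/2\}+0.1\qquad\text{for }t\le t'. \tag{8}$$
This proves (i). It also gives $|A_i-A_j|\le|z_0|+|z_T|+0.1\le2.2$.

If $\|A\|_1\ge3n$, every component of $A$ is therefore at least $0.8$, and $u^T\le u^0-3/4$. If $z_t\le1/2$ for some $t$, then $z_T\le0.6$ by (8). Otherwise (6) gives $A_j\le e^{-1/2}A_i$, and
$$z_T\le1.1-0.8(1-e^{-1/2})<1.$$
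This proves (ii). ∎

Thus, if (7) holds in every phase, an algorithm started in $\mathcal N(1/\sqrt2)$ stays in $\mathcal N(1/2)$ and stops within $\lceil4L/3\rceil$ phases.

### 4.3 Polynomial complexity for nonlinear mappings

**Theorem 4.2** *Let Conditions 2.1 and 2.2 hold, let $1\le r\le\infty$, and let $(x^0,s^0)\in\mathcal N(1/\sqrt2)$. Use the constant step size*
$$\|\alpha\|=\theta=\min\Big\{\Theta,\frac1{80nG}\Big\}.$$
*Then all iterates lie in $\mathcal N(1/2)$, and the number of iterations is at most*
$$\frac{4n}\theta\Big\lceil\frac{4L}3\Big\rceil=\mathcal O\Big(\Big(\big(1+\kappa+\gamma\sqrt{1+\kappa}\big)n^2+\frac n\Theta\Big)L\Big).$$

Proof: Since $\|\alpha\|_1\ge\theta$, a phase has at most $4n/\theta$ steps. Suppose that it starts with $\operatorname{osc}(u)\le1$. As long as its steps start in $\mathcal N(1/2)$, Lemma 3.2 shows that they are feasible. It also bounds the accumulated error in each component by $4nG\theta\le1/20$. By Lemma 4.1(i), the next iterate lies in $\mathcal N(1/2)$ as well. Induction gives (7) for the whole phase, and Lemma 4.1(ii) applies. ∎

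### 4.4 Improved complexity if $f$ is linear

The preceding proof allows one product to receive the full error of every step. For linear mappings, Lemma 3.3 rules this out. Put $R=1/(12\chi^2)$.

**Lemma 4.3** *Let $f$ be linear. Consider consecutive steps $t_0\le t<t_1$, each starting in $\mathcal N(1/2)$ and satisfying (6) and $\|\alpha^t\|_1=\sigma\le1/G$. Suppose that $A=\sum_t\alpha^t$ has $\|A\|\le R$. Then*

(i) $\sum_t|\eta_i^t|\le110\chi^2\sigma\|A\|_\infty$ *for every $i$;*

(ii) $\|A\|_\infty\le\max u^{t_0}-\max u^{t_1}+\sigma$.

Proof: (i): The vectors $\alpha^t$ are nonnegative, so $\sum_t\|\alpha^t\|^2\le\|A\|^2$. By (4) and Lemma 3.2(ii),
$$\|u^t-u^{t_0}\|\le R+4\chi^2R^2\le\frac1{6\chi^2}.$$
Let $\overline H$ be the matrix of Lemma 3.3 for the scaling at time $t_0$. By Lemma 3.4, $|H(d^t)_{ij}|\le\overline H_{ij}$ for all the steps considered. Now (3) and the Cauchy–Schwarz inequality give
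$$(a_i^t)^2\le4\Big(\sum_j\overline H_{ij}\alpha_j^t\Big)^2\le4\sigma\sum_j\overline H_{ij}^{\,2}\alpha_j^t.$$
Since $b=-a-\alpha$, we also have $|\eta_i^t|\le3(a_i^t)^2+2\sigma\alpha_i^t$. Summing over $t$ yields
$$\sum_t|\eta_i^t|\le12\sigma\sum_j\overline H_{ij}^{\,2}A_j+2\sigma A_i\le(108\chi^2+2)\sigma\|A\|_\infty.$$

(ii): By Lemma 3.2(ii), $\alpha^t\le u^t-u^{t+1}$. Let $i$ maximize $u_i^{t_1}$, and fix any $j$. If $u_j^t<u_i^t$ at every step, then $A_j\le A_i\le u_i^{t_0}-u_i^{t_1}$.

Otherwise let $t$ be the last step with $u_j^t\ge u_i^t$. All later steps have $\alpha_j\le\alpha_i$. Splitting the sum at $t$, we obtain
$$A_j\le(u_j^{t_0}-u_j^t)+\sigma+(u_i^t-u_i^{t_1})\le u_j^{t_0}-u_i^{t_1}+\sigma.$$
Both cases give (ii). ∎

**Theorem 4.4** *Let $f(x)=Mx+q$ with $M\in P_*(\kappa)$, let $1\le r\le\infty$, and let $(x^0,s^0)\in\mathcal N(1/\sqrt2)$. Choose each step size so that*
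$$\|\alpha\|_1=\sigma=\frac{10^{-5}}{(1+4\kappa)\,n^{1/3}}.$$
*Then all iterates lie in $\mathcal N(1/2)$, and the number of iterations is at most*
$$\frac{4n}\sigma\Big\lceil\frac{4L}3\Big\rceil=\mathcal O\big((1+\kappa)\,n^{4/3}L\big).$$

Proof: A phase has at most $4n/\sigma$ steps. Consider one that starts with $\operatorname{osc}(u^0)\le1$, and suppose that its first $T$ steps start in $\mathcal N(1/2)$. They are feasible by Lemma 3.2. As in Theorem 4.2, it suffices to prove (7) for these steps.

We have $\sum_t\|\alpha^t\|_1\le4n$ and $\|\eta^t\|_1\le4\chi^2\sigma^2\le\sigma/4$. The mean of $u$ therefore falls by at most $5$, and
$$\max u^0-\max u^T\le6. \tag{9}$$

Split the steps into consecutive blocks, making each as long as possible subject to its sum of vectors $\alpha$ having norm at most $R$. Call these sums $A^1,\dots,A^{N+1}$, and put $S=\sum_k\|A^k\|_\infty$. For $k\le N$ we have $\|A^k\|\ge R-\sigma\ge R/2$. Hence
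$$\frac{NR}2\le\sum_k\sqrt{\|A^k\|_1\|A^k\|_\infty}\le\sqrt{4nS},$$
that is, $N\le48\chi^2\sqrt{nS}$. Adding Lemma 4.3(ii) over the blocks and using (9), we find
$$S\le6+(N+1)\sigma\le7+48\chi^2\sigma\sqrt{nS}\le7+\frac S2+1152\chi^4\sigma^2n.$$
So $S\le14+2304\chi^4\sigma^2n$. Finally, Lemma 4.3(i) gives
$$\sum_{t<T}|\eta_i^t|\le110\chi^2\sigma S\le1540\,\chi^2\sigma+253440\,(\chi^2\sigma)^3n<\frac1{20}.$$
This is (7). ∎

**Remark 4.5** Since only (6) was used, the degree may change from one iteration to the next. Both theorems also hold if every step acts on just one largest product, with ties broken arbitrarily.

## 5 Lower bounds on the number of iterations

### 5.1 A nonlinear mapping and arbitrary step sizes

Let $\varphi(x)=\sqrt{\|x\|^2+n}$ and $q_1,\dots,q_{n-1}\in[0,1]$. We consider
$$f_j(x)=x_j+q_j\quad(j<n),\qquad f_n(x)=2x_n-\varphi(x). \tag{10}$$
Every positive vector of products is attained in $\mathcal F^0$: solve for $x_1,\dots,x_{n-1}$, and then find $x_n$ by the intermediate value theorem.

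**Lemma 5.1** *Let $f$ be given by (10), with $n\ge6$.*

(i) *The mapping $f$ is strongly monotone and scaled Lipschitz with constant $2/3$. It satisfies Conditions 2.1 and 2.2 with $\kappa=0$, $\gamma=4/3$ and $\Theta=\infty$.*

(ii) *Consider any sequence of steps (2) with $\alpha\ge0$ that stays in $\mathcal F^0$ and starts with $w\le1$. No product ever increases, and*
$$\sum_t\|\Delta x^t\|^2\le15.$$

Proof: (i): For every $h$,
$$h^T\nabla f(x)h=\|h\|^2+h_n^2-h_n\frac{x^Th}{\varphi(x)}\ge\frac34\|h\|^2.$$
The remainder for the displacement $h$ vanishes except in its last component,
$$g_n=\varphi(x)+\frac{x^Th}{\varphi(x)}-\varphi(x+h).$$
Convexity of $\varphi$ and concavity of the square root give $-\|h\|^2/(2\varphi(x))\le g_n\le0$. Hence $x_n|g_n|\le\frac23h^T\nabla f(x)h$, which is the scaled Lipschitz inequality.

In the situation of Condition 2.2, Lemma 3.1 gives $\|d^{-1}\Delta x\|\le\theta v_{\max}\le2\theta v_n$. Therefore
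$$\|dg\|=\frac{x_n|g_n|}{v_n}\le\frac{2}{3v_n}\|d^{-1}\Delta x\|\,\|d\Delta s\|\le\frac43\theta\|d\Delta s\|.$$

(ii): For $j<n$, the system (2) gives
$$\Delta x_j=-\frac{\alpha_jw_j}{2x_j+q_j}\le0. \tag{11}$$
So these products do not increase, and $x_j\le1$ throughout.

Consider a step with $w_n\le1$, and write $h=\Delta x$, $\varphi=\varphi(x)$ and $\varphi^+=\varphi(x^+)$. Feasibility gives $x_n>\varphi/2$. Hence $s_n<2/\varphi\le\varphi/3$, and $x_n=(\varphi+s_n)/2\le2\varphi/3$. From $\varphi^2\le x_n^2+2n$ we obtain $\varphi^2\le3.6\,n$.

Let $\beta$ be the angle between $(x,\sqrt n)$ and $(x^+,\sqrt n)$. Then
$$-g_n=\varphi^+(1-\cos\beta)\ge\frac{\varphi^+\sin^2\beta}2,\qquad(\varphi^+\sin\beta)^2=\|h\|^2-\frac{(x^Th)^2}{\varphi^2}\ge\frac{n\|h\|^2}{\varphi^2}.$$
Since $x_n^+>\varphi^+/2$, it follows that $-x_n^+g_n\ge\|h\|^2/15$.

The numbers $1+a_n$ and $1+b_n$ are positive, because the new point is interior and $g_n\le0$. Their sum is at most $2$. Consequently
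$$w_n^+=w_n(1+a_n)(1+b_n)+x_n^+g_n\le w_n-\|h\|^2/15.$$
Induction and summation complete the proof. ∎

This lemma forces the variables to move in small increments. If $r=\infty$, several of $x_1,\dots,x_{n-1}$ can move in the same step only when their products are tied. Step sizes can be chosen to create ties, but for generic $q$ they cannot create enough of them.

**Theorem 5.2** *Let $q_1,\dots,q_{n-1}\in[0,1]$ be algebraically independent over $\mathbb Q$, as is true for almost every choice. Start the algorithm of degree $r=\infty$ for (10) at the point with all products equal to $1$. For any positive step sizes that keep the iterates in $\mathcal F^0$, reaching $x^Ts\le n/2$ takes $\Omega(n^2)$ iterations, with an absolute constant.*

Proof: We may assume that $n$ is large. Suppose that $x^Ts\le n/2$ after $T$ steps. Fewer than $2n/3$ of the final products exceed $3/4$. So the set $J$ of indices $j<n$ with final product at most $3/4$ has $|J|\ge n/4$.

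For $j\in J$, call the interval between two successive distinct values of $w_j$ a *jump*. The jumps of $j$ cover $[3/4,1]$. Since $|w_j^+-w_j|\le3|\Delta x_j|$, Lemma 5.1 shows that the squared lengths of all jumps sum to at most $135$.

Let $W_t$ be the largest product at step $t$, and let $\lambda_t>0$ be the common value of the nonzero components of $\alpha^t$. By (11), the product $w_j$ changes at step $t$ only if it equals $W_t$. In that case
$$w_j^+=(1-\lambda_t)W_t+\frac{\lambda_t^2W_t^2}{4W_t+q_j^2}. \tag{12}$$

Partition $(3/4,1]$ into $m$ intervals of equal length. For one of them, $I$, let $T_I$ be the number of steps with $W_t\in I$. Suppose that some $w_j$ with $j\in J$ takes two values in $I$. It then takes two successive values in $I$. Neither is its final value, so they are $W_t$ and $W_{t'}$ for two steps at which it changes. By (12), $q_j^2$ belongs to the field
$$\mathbb Q\big(W_t,\lambda_t:\ W_t\in I\big),$$
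whose transcendence degree is at most $2T_I$. There are therefore at most $2T_I$ such indices $j$.

Every other $j\in J$ has a jump that covers at least half of $I$, a length of $1/(8m)$. The squared length of a jump is at least the sum of the squared lengths of its intersections with the intervals. Hence
$$135\ge\sum_I\frac{|J|-2T_I}{64m^2}\ge\frac{mn/4-2T}{64m^2}.$$
With $m=\lfloor n/69120\rfloor$, this gives $T\ge mn/16$. ∎

No neighborhood was imposed here. By Theorem 4.4, the same algorithm can halve the complementarity of any monotone linear problem, from a central point, in $\mathcal O(n^{4/3})$ iterations.

### 5.2 Constant step sizes

We now show that the step sizes of Section 4 cannot be much larger if they are to serve for all degrees. The first lemma limits how often a complementary pair can exchange its large and small members.

**Lemma 5.3** *Let $(x_t,s_t)$ be positive pairs of numbers with $x_0s_0\le1/2$ and $x_{t+1}/x_t+s_{t+1}/s_t\le2$. Call a run of $k$ steps a passage if one member is at least $1$ at its beginning and the other is at least $1$ at its end. There are at most $3k$ passages with pairwise disjoint sets of steps.*

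Proof: The quantity $z=-\ln(xs)$ is nondecreasing and at least $\ln2$. Consider a passage that begins with the value $z$ and in which, say, $x$ rises from at most $e^{-z}$ to at least $1$.

Put $\xi_t=\max\{x_{t+1}/x_t-1,0\}$. Then $\xi_t<1$ and $\sum\xi_t\ge z$, so $k\ge z$. Step $t$ multiplies the product by at most $1-\xi_t^2$. Thus $z$ increases by at least $\sum\xi_t^2\ge z^2/k$, and $1/z$ decreases by at least $1/(k+z)\ge1/(2k)$. This can happen at most $2k/\ln2<3k$ times. ∎

**Theorem 5.4** *There is an absolute constant $C$ with the following property. Let $n\ge C$, $L\ge4$ and $0<\sigma\le1$, and use either of the rules $\|\alpha\|=\sigma$ and $\|\alpha\|_1=\sigma$. Each statement below holds, from a suitable point of $\mathcal N(1/\sqrt2)$, for $r=\infty$ and for all sufficiently large finite $r$.*

(i) *For $f(x)=x$, the algorithm takes at least $nL/(3\sigma)$ iterations.*

(ii) *If $\sigma\ge C/n$, then for the mapping (10) with $q=0$ the algorithm leaves $\mathcal F^0$ before reaching the required accuracy.*

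(iii) *If $\sigma\ge Cn^{-1/3}(\ln n)^{4/3}$, the same happens for some monotone linear mapping.*

Proof: Each example contains designated variables with $f_j(x)=x_j$, which we call *clocks*. A step multiplies clock $j$ by $1-\alpha_j/2$. Put $\tau=1-\sigma/2$, and give the clocks strictly decreasing initial values in $(\max\{\tau,0.99\},1]$.

Let $r=\infty$. As long as the other products are below the largest clock product, the steps multiply the clocks by $\tau$, one at a time and in cyclic order. We call one cycle a *round*.

(i): Let all variables be clocks. A round multiplies $x^Ts$ by $\tau^2>e^{-1.4\sigma}$. So the accuracy has not been reached after $\lfloor L/(1.4\sigma)\rfloor\ge L/(3\sigma)$ rounds. The largest product is unique at every step, so this remains true for large finite $r$ by continuity.

In (ii) and (iii) there will be at least $n/4$ clocks. All other products start at $1/2$. They never increase, by Lemma 5.1 in (ii) and because $(1+a)(1+b)\le1$ in (iii).

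Suppose that the iterates stay in $\mathcal F^0$ during the rounds $\ell=0,\dots,\lceil1/(2\sigma)\rceil-1$. In these rounds $\tau^\ell\ge3/4$. The largest clock product thus exceeds $0.55$, and the cyclic description applies. All clocks exceed $0.37$, so $x^Ts>n/30$ and the accuracy has not been reached. As $r\to\infty$, the clock values in these finitely many steps converge to those for $r=\infty$. The convergence is uniform in the other products, which are at most $1/2$. We derive a contradiction in each case.

(ii): There are $n-1$ clocks, and every step moves one of them by more than $\sigma/3$. Lemma 5.1 gives
$$\frac{n-1}{2\sigma}\cdot\frac{\sigma^2}9\le15,$$
so $\sigma\le270/(n-1)$. This is impossible for large $C$.

(iii): We construct a pair that makes a passage each time a batch of clocks is processed, in at least a quarter of the rounds. Put
$$m=\lceil\log_2n\rceil,\qquad P=3m+2,\qquad Z=8P/\sigma,\qquad k=\lceil4Z^2\rceil.$$
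For large $n$ we have $k\le n/2$. Let $B$ be the power of two with $n/4<Bk\le n/2$. Take $Bk$ clocks, divided into $B$ consecutive batches of size $k$. Let $\zeta_p$ be the multiple of the sum of batch $p$ whose initial value is $Z$. The multiplier is at most $Z/(0.99k)\le1/\sqrt k$.

*The mapping.* A *unit* with input $y$, an affine function of the variables introduced earlier, is a new variable $x_i$ with $f_i(x)=x_i-y$. Its output is the affine function $[y]:=x_i+f_i(x)$. At every iterate $[y]=\sqrt{y^2+4w_i}$, and so
$$0\le[y]-|y|\le\sqrt2. \tag{13}$$

Fix an offset $\beta\in[0,4P]$, to be chosen below. For each batch $p$, form the chain
$$y_0=\zeta_p-\beta,\qquad y_j=[y_{j-1}]-2^{m-j+1}P\quad(j=1,\dots,m).$$
Place the $B$ resulting functions $y_m$ at the leaves of a complete binary tree. An inner node whose children carry $y$ and $y'$ uses two units, and carries
$$\frac1{\sqrt2}\left(\Big[\frac{y+y'}{\sqrt2}\Big]-\Big[\frac{y-y'}{\sqrt2}\Big]\right). \tag{14}$$
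A final unit, with pair $(x_*,s_*)$, takes the function at the root as its input. There are at most $B(m+2)\le n/2$ units. Any remaining variables have $f_j(x)=x_j$ and are not counted as clocks. All products other than those of the clocks can be initialized to $1/2$, in the order of construction.

*Monotonicity.* For any displacement, a unit satisfies
$$4\Delta x_i\Delta s_i=(\Delta[y])^2-(\Delta y)^2.$$
The linear maps between successive layers of units have norm at most $1$. Summing over the units, we obtain
$$4\sum_{\text{units}}\Delta x_i\Delta s_i\ge-\sum_p(\Delta\zeta_p)^2\ge-\sum_{\text{clocks}}(\Delta x_j)^2.$$
The clocks contribute $\sum(\Delta x_j)^2$ to $\Delta x^T\Delta s$. Hence $f$ is monotone.

*The value at the root.* Replace every $[y]$ by $|y|$ for the moment. On the range $|y_0|\le2^{m+1}P$, which contains all values that occur, $y_m$ is then a zigzag function of $y_0$. It changes sign at the odd multiples of $2P$, and its modulus is the distance to the nearest of them. Expression (14) becomes
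$$\operatorname{sign}(yy')\min\{|y|,|y'|\},$$
which is $1$-Lipschitz in the maximum norm. By (13), the true value at the root differs from this ideal value by at most $\sqrt2m+\log_2B\le3m$. For large finite $r$, the deviation of the clocks adds at most $1$.

In round $\ell$ the functions $\zeta_p$ move from $Z\tau^\ell$ to $Z\tau^{\ell+1}$, one after another. The distance between these values is $4P\tau^\ell\in[3P,4P]$. Call the round *good* if
$$[Z\tau^{\ell+1}-\beta,\ Z\tau^\ell-\beta]$$
contains an odd multiple of $2P$ at distance at least $P$ from both ends. For $\beta$ uniform in $[0,4P]$, each round is good with probability at least $1/4$. Fix $\beta$ so that at least $1/(8\sigma)$ rounds are good.

At the batch boundaries of a good round, all ideal leaf values have modulus at least $P$. Processing a batch reverses the sign of exactly one of them. The true root value $x_*-s_*$ therefore alternates between values at least $1$ and values at most $-1$. Each good round thus gives $B$ passages of $k$ steps.

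By (2), Lemma 5.3 applies to $(x_*,s_*)$ and yields $B/(8\sigma)\le3k$. Since $B>n/(4k)$ and $k\le257P^2/\sigma^2$, we conclude that
$$n<96\,\sigma k^2\le96\cdot257^2\,P^4\sigma^{-3}.$$
As $P=\mathcal O(\ln n)$, this contradicts the assumption on $\sigma$ when $C$ is large. ∎

**Remark 5.5** Suppose that a constant step size $\sigma\le1$ is to work for all finite $r\ge1$ and all starting points in $\mathcal N(1/\sqrt2)$. By Theorem 5.4, its worst-case number of iterations is $\Omega(n^2L)$ over monotone mappings with $\gamma=4/3$, and $\Omega(n^{4/3}L/(\ln n)^{4/3})$ over monotone linear mappings. For nonlinear mappings and $r=\infty$, Theorem 5.2 shows that variable step sizes cannot improve the factor $n^2$. Whether they can improve the factor $n^{4/3}$ for linear mappings is left open.
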